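# Learning Finite-Range Spatial Problems from Small Solved Instances with Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional neural networks (CNNs) are often trained on small solved instances of a spatial optimization problem and then executed on instances too large to solve. Existing CNN bounds control the distance to the labels and assume that the labels are windows of one stationary signal. We bound the cost of the executed solution and assume stationarity only of the input. Consider a bounded finite-range cost, convex or not, with finitely many decisions per pixel. The cost is unknown but lies in the span of $M$ known features. From $N$ optimally solved instances of width $A$, we train a randomized recurrent CNN whose expected excess cost per pixel is $O(M/A+M^2\log N/N)$ on every larger square. Its depth is exponential in the area of the training window but independent of the domain. No decay of correlations is needed, and no learner can beat the orders $1/A$ and $1/N$. For smooth convex costs whose gradient the features represent, least-squares updates and depth $O(A)$ suffice, and the optimal window term is $1/A^2$. As an application, we obtain near-optimal relay placement at every scale for a pixel model of mobile infrastructure on demand with independently placed task agents.

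## I. Introduction

Many spatial optimization problems can be solved for a handful of agents but not for thousands. Transfer learning offers a way around this. One solves small instances, trains a shift-equivariant model on them, and executes it on a large domain. Owerko, Kanatsoulis and Ribeiro [1] showed that this works well for mobile infrastructure on demand (MID), using the CNN of [3]. They also bounded the mean squared error (MSE) on a large domain in terms of the MSE on a window. A revised bound is proved in [2].

Two gaps separate this theory from the practice. First, it treats the labels as windows of a signal that is jointly stationary with the input. Actual labels solve small instances, and these need not resemble any window of a large solution. Second, the user cares about the cost of the output, and minimizing the MSE need not make that cost small. It has therefore remained unclear whether small solved instances teach a CNN to solve large ones, and how small they may be.

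Related work covers parts of this question. Graph networks can fail to generalize across sizes [4]. Le and Weber [5] transfer the optimal *values* of local objectives across graph sizes, and Qian et al. [6] obtain size guarantees for uniform facility location. Inverse optimization learns a cost from optimal decisions, with guarantees on instances like the observed ones [7]–[9]. One can also cut a large domain into windows and solve each separately [11]. This gives up the seamless convolutional execution studied in [1], and it does not show that the learned model is valid beyond one window.

In this paper, we close both gaps for finite-range problems with stationary inputs. The main obstacle is that a model can fit every window perfectly and still prefer a different, costly pattern on large domains. We show that the average of all models that fit the windows cannot do so. Our contributions are the following.

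- **(C1)** For every bounded finite-range cost with finitely many decisions that lies in a known finite-dimensional space, we train a CNN that is near-optimal at all scales. Its depth is exponential in the window area (Theorem 1).
- **(C2)** For convex costs whose smoothed gradient the features approximate, we obtain a cost guarantee with least-squares updates and depth linear in the window width (Theorem 2).
- **(C3)** We prove that the dependence on the window width in both results is optimal among all learners (Theorem 3).
- **(C4)** We apply (C1) to MID with independently placed task agents, where the objective is spanning-tree power plus a price per relay (Corollary 1).

All proofs are in the appendices.

**Notation:** Signals are indexed by pixels $v\in\mathbb Z^d$, and $\Lambda_T=\{1,\dots,T\}^d$. The operator $\sqcap_T$ replaces a signal outside $\Lambda_T$ by a padding value, which is $0$ for decisions. For a range $k\ge1$, let $\mathcal K=\{-k,\dots,k\}^d$ and $n=|\mathcal K|$. The patch of $y$ at $v$ is $y_{[v]}=(y(v+j))_{j\in\mathcal K}$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the supremum norm, and $e_1$ for the first unit vector.

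## II. Learning to Solve Stationary Problems

### A. Spatial Problems

A spatial problem asks for a decision $y(v)\in\mathcal D$ at each pixel, given an input signal $x$. We assume $0\in\mathcal D$.

**Definition 1.** A *local cost* is a bounded measurable function $f$ of an input patch and a decision patch. The cost per pixel and the *regret* on $\Lambda_T$ are

$$
F_T^f(x,y)=\frac1{T^d}\sum_{v\in\Lambda_T}f\big((\sqcap_Tx)_{[v]},(\sqcap_Ty)_{[v]}\big),\qquad 
\mathcal R_T^f(x,y)=F_T^f(x,y)-\min_{y'}F_T^f(x,y').\tag{1}
$$

Examples include covering, packing and channel assignment with penalties for violations, as well as image labeling. Although the cost is local, an optimal decision can depend on arbitrarily distant inputs.

### B. Solved Instances

The learner does not know $f$ and cannot evaluate it. It sees only the answers of a solver.

**Assumption 1.** The input $X$ is a stationary random signal.

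We do not assume that $X$ is mixing. Nor do we assume that optimal solutions are unique, stable or stationary.

**Assumption 2.** The training set consists of $N\ge2$ independent pairs $(X_t,Y_t)$, independent of the test input. Each $X_t$ is distributed as $\sqcap_AX$. The label $Y_t$ is the output of a fixed, possibly randomized solver on $X_t$, and $\mathbb E\,\mathcal R_A^f(X_t,Y_t)\le\varepsilon$ for a known $\varepsilon\geq 0$.

An exact solver has $\varepsilon=0$, however it breaks ties.

Minimizing the MSE does not control regret, even when the labels are jointly stationary with the input and the problem is convex.

**Proposition 1.** *Let $R\ge1$ and $A\ge4R+4$. There are a stationary input and a convex local cost with $\mathcal D=[0,1]$, $k=1$ and $\|f\|\le2$ that have the following properties. Every instance of width at least $A$ has a unique optimal solution. These solutions are windows of one signal that is jointly stationary with $X$. Yet the shift-equivariant map of receptive radius $R$ with the smallest MSE has $\liminf_{T\to\infty}\mathbb E\,\mathcal R_T^f\ge1/4$.*

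## III. Training on Solved Windows

We first treat problems with no convexity.

**Assumption 3.** The set $\mathcal D$ has $q<\infty$ elements. The cost satisfies $\|f\|\le1$ and belongs to a known linear space $\mathcal F$ of local costs, of dimension $M$.

One may think of $\mathcal F$ as the linear readouts of $M$ fixed convolutional features. If the input alphabet is finite, then $\mathcal F$ can be the space of all costs of range $k$. The learner then needs to know nothing about the cost except its range.

**Architecture.** The network $\Psi(x;g)$ is parametrized by a readout $g\in\mathcal F$. It starts from $y=0$ on $\Lambda_T$ and repeats the following layer.

1. Each pixel tosses a fair coin. It is *active* if it shows heads and all other pixels within sup-distance $2k$ show tails.
2. Each active pixel $v$ draws a new value $a\in\mathcal D$ with probability proportional to

$$
\exp\Big(-A\sum_{u\in(v+\mathcal K)\cap\Lambda_T}g\big(x_{[u]},y^{v\to a}_{[u]}\big)\Big).\tag{2}
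$$

Here $y^{v\to a}$ is $y$ with the value at $v$ replaced by $a$, and both signals are padded. The number of layers is drawn uniformly from $\{0,\dots,L-1\}$. Each layer is a local, shift-equivariant softmax layer driven by independent noise, and all layers share the same $M$ weights. In other terms, $\Psi$ is an unrolled parallel Gibbs sampler.

**Training.** The window loss of a readout measures how far the labels are from being optimal for it. We keep the readouts with a small loss:

$$
\hat{\mathcal L}(g)=\frac1N\sum_{t=1}^N\mathcal R_A^g(X_t,Y_t),\qquad
\mathcal V=\Big\{g\in\mathcal F:\ \|g\|\le1,\ \hat{\mathcal L}(g)\le2\varepsilon+\frac{2\log N}N\Big\}.\tag{3}
$$

The loss is convex and at most $2\|g\|$, so $\mathcal V$ is a convex body. The trained readout $\hat f$ is the *centroid* of $\mathcal V$. Training involves optimization only on windows of width $A$, although we do not claim that it takes polynomial time. Central points of such sets are also used in [9], [10], for prediction at a fixed problem size.

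**Theorem 1.** *Under Assumptions 1–3, there are constants $C=C(d)$ and $C_1=C_1(d,k,q)$ such that the following hold for every $T\ge A$.*

*(i) Every random decision $Z$ on $\Lambda_T$, however computed, satisfies*

$$
\mathbb E\,\mathcal R_T^f(X,Z)\le(M+1)\,\mathbb E\,\mathcal R_T^{\hat f}(X,Z)+CM\Big(\frac kA+\frac{M\log N}N+\varepsilon\Big).\tag{4}
$$

*(ii) If $L\ge\exp(C_1A^d)$, then*

$$
\mathbb E\,\mathcal R_T^f\big(X,\Psi(X;\hat f)\big)\le CM\Big(\frac{k+\log q}A+\frac{M\log N}N+\varepsilon\Big).\tag{5}
$$

Neither the network nor the bound (5) depends on $T$, so execution time is linear in the area. The receptive field is far larger than the training window, which is the regime where the bounds of [1], [2] are uninformative. The theorem does not require $\hat f$ to be close to $f$. It also does not require the sampler to mix on $\Lambda_T$.

The choice of the centroid matters. Take $\mathcal D=\{0,1\}$ and $f=y(0)$, so that all exact labels are zero. Consider

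$$
g=\frac12\Big(|y(e_1)-y(0)|-\frac{y(0)}{2A}\Big).\tag{6}
$$

On a training window the label is the unique minimizer for $g$, because a nonzero row pays more for its jump to the padding than it gains. Thus $g$ fits the data perfectly. For $T>2A$, its unique minimizer is the all-ones signal, which has the worst possible cost under $f$.

## IV. Training with Least Squares

Polynomial depth is not to be expected in Theorem 1, since finite-range problems in the plane include NP-hard ones. For convex problems, a deterministic network trained with the squared error is enough.

**Assumption 4.** The set $\mathcal D\subset\mathbb R^m$ is compact and convex, with diameter at most $1$. The cost $f$ is defined and convex for all decision patches in $\mathbb R^{mn}$. There is a function $\tilde f$, convex in the decision patch with a $\beta$-Lipschitz gradient, such that $\tilde f\le f\le\tilde f+\delta$.

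For a smooth cost, take $\delta=0$. For a $1$-Lipschitz cost, the Moreau envelope gives $\delta=1/(2\beta)$ for any $\beta>0$. The norm $\|f\|$ still refers to feasible patches, those with values in $\mathcal D$.

**Assumption 5.** The network has a fixed feature map $\phi$ on patches, with $|\phi|\le1$. There are matrices $U=(U_j)_{j\in\mathcal K}$ such that $|\partial_j\tilde f-U_j\phi|\le\alpha$ on feasible patches. Here $\partial_j$ is the gradient in the decision at offset $j$.

When $\nabla\tilde f$ is continuous on a compact patch space, a fine partition of unity makes $\alpha$ as small as desired. The learner does not use $U$, $\alpha$, $\beta$ or $\delta$.

**Architecture.** The network $\Phi(x;H)$ has one trainable filter $H=(H_j)_{j\in\mathcal K}$. Let $a_l=\frac{2l}{L(L+1)}$ and $\tau_l=\frac2{l+1}$, and let $\Pi$ be the projection onto $\mathcal D$. Starting from $y_0=z_0=0$, layer $l$ computes

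$$
\begin{aligned}
w_l&=(1-\tau_l)y_{l-1}+\tau_lz_{l-1},&\phi_l(v)&=\phi\big(x_{[v]},(w_l)_{[v]}\big),\\
z_l(v)&=\Pi\Big(z_{l-1}(v)-a_l\sum_{j\in\mathcal K}H_j\phi_l(v-j)\Big),&y_l&=(1-\tau_l)y_{l-1}+\tau_lz_l.
\end{aligned}\tag{7}
$$

The output is $y_L$. The skip connections are those of Nesterov's accelerated method, in the form given in [17].

**Training.** Let $A=B+4kL$, so that padding does not reach the central square of width $B$. We weight that square by the Hann window

$$
\chi_v=\prod_{i=1}^d\frac2{B+1}\sin^2\frac{\pi(v_i-2kL)}{B+1},
$$

and set $\chi_v=0$ elsewhere. These weights sum to one. Starting from $H^1=0$, run (7) on $X_t$ with filter $H^t$ and update

$$
H^{t+1}=H^t+\frac1nG^t,\qquad G^t_j=\sum_{l=1}^La_l\sum_v\chi_v\,\big(z_l(v)-Y_t(v)\big)\,\phi_l(v-j)^\top.\tag{8}
$$

This is a gradient step on the weighted squared errors of all layers, without differentiating the projection or the earlier layers. The trained filter $\hat H$ is drawn uniformly from $H^1,\dots,H^N$.

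**Theorem 2.** *Under Assumptions 1, 2, 4 and 5, there is a constant $C=C(d,k)$ such that for every $T\ge A$,*

$$
\mathbb E\,\mathcal R_T^f\big(X,\Phi(X;\hat H)\big)\le C\Big(\frac\beta{L^2}+\frac\beta{B^2}+\delta+\alpha+\frac{|U|}{\sqrt N}+\frac{A^d}{B^d}\,\varepsilon+\frac{A\|f\|}T\Big).\tag{9}
$$

Take $L$ and $B$ proportional to $A$. The first three terms are then $O(1/A)$ for Lipschitz costs, with $\beta=A$, and $O(1/A^2)$ for smooth costs. The second rate is below the boundary-to-area ratio of a window.

Learning update steps by least squares for an unknown cost goes back at least to [16], which proves convergence of the training error under monotonicity conditions. In Theorem 2 the error to the labels need not be small. We use only that the residuals are nearly uncorrelated with the features, an idea from approachability and omniprediction [18], [19].

## V. Limits of Training on a Window

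The window terms above reflect missing information. The next result applies to any procedure that maps the training set and a test input to a decision, with no limit on its computation or receptive field.

**Theorem 3.** *Fix $A$ and $N$. In each case below there are a stationary input, an exact solver and two costs of range $1$ such that every learner has at least the stated expected regret for one of the two costs.*

*(a) Regret $1/(16A)$ for each $T\ge4A$. The costs can be taken to satisfy Assumption 3 with $q=M=2$, or to be convex and $1$-Lipschitz with $\mathcal D=[0,1]$.*

*(b) Regret $1/(16A^2)$ for each $T\ge128A^2$. The costs satisfy Assumption 4 with $\beta=6$ and $\delta=0$.*

*(c) Regret $1/(8N)$ for each $T$. The costs satisfy Assumption 3 with $q=2$ and $M=1$.*

Thus (5) is optimal in $A$, and optimal in $N$ up to a logarithm. Both window rates that follow from (9) are also optimal. We do not claim optimality in $M$ or in the depth of $\Psi$.

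## VI. Representing MID as a Finite-Range Problem

Let $d=2$, and let each pixel hold a task agent independently with probability $\lambda\in(0,1)$. The decision $y(v)\in\{0,1\}$ indicates a relay. Let $S\subset\Lambda_T$ be the set of pixels that hold an agent of either kind. A link of length $r$ needs power $P(r)$, where $P$ is nondecreasing and $0\le P(r)\le\gamma r^a$ for constants $\gamma,a>0$. The path loss model of [1] has $a=2.52$.

Following the evaluation in [1], we measure power on a minimum spanning tree (MST). We use the total power and add a price $c\in[0,\gamma]$ per relay:

$$
\mathrm{MID}_T(X,y)=\frac1{T^2}\Big(c\sum_{v\in\Lambda_T}y(v)+\mathrm{MST}_P(S)\Big).\tag{10}
$$

This objective is neither convex nor of finite range. However, the weight of an MST can be approximated by counting small connected components [20], and such counts are local.

**Corollary 1.** *Fix $\lambda$, $\gamma$ and $a$, and let $0<\eta<1/2$. There are $A=\tilde O(\eta^{-2})$, $N=\tilde O(\eta^{-1})$ and a network $\Psi$ with $O(\log^2(1/\eta))$ trainable weights, none of which depends on $P$, $c$ or $T$, with the following property. After training on $N$ optimal solutions of (10) of width $A$, for every $T\ge A$,*

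$$
\mathbb E\Big[\mathrm{MID}_T\big(X,\Psi(X;\hat f)\big)-\min_y\mathrm{MID}_T(X,y)\Big]\le\eta .
$$

Here $\tilde O$ hides powers of $\log(1/\eta)$, and the depth is that of Theorem 1. The labels used in [1], [3] come from maximizing algebraic connectivity. The corollary does not cover that objective or that particular trained network.

## VII. Conclusions

Small solved instances contain enough information to solve finite-range problems with stationary inputs near-optimally at any scale. For bounded costs with finitely many decisions in a fixed feature space, the worst-case price of training at width $A$ is of order $1/A$. A shift-equivariant network attains it, at a depth exponential in the window area. For smooth convex costs with adequate features, the price is of order $1/A^2$ and linear depth suffices. In neither case must small solutions resemble large ones.

## Appendix A. Proof of Theorem 1

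Below, $C$ depends only on $d$, and $C'$ only on $d$, $k$ and $q$. Both may change between lines. We may assume $A\ge2k$, since regrets are at most $2$. Let $\mathcal L(g)=\mathbb E\,\mathcal R_A^g(X_1,Y_1)$.

### A. Transfer of the Learned Cost

The first lemma gives one large solution that is good for all costs that fit the windows. It is used only in the analysis.

**Lemma 1.** *For $T\ge A$ there is a random decision $\tilde Y$ on $\Lambda_T$, built from $X$ and fresh randomness, such that every local cost with $\|g\|\le1$ satisfies $\mathbb E\,\mathcal R_T^g(X,\tilde Y)\le2^d\mathcal L(g)+Ck/A$.*

*Proof.* Let $T'=A\lceil T/A\rceil\le2T$. Cut $\Lambda_{T'}$ into translates of $\Lambda_A$, run the solver on each, and assemble the answers into $\tilde Y$. For every $y$, the cost $F^g_{T'}(X,y)$ is within $Ck/A$ of the average cost of the padded tiles, because only patches that cross a tile boundary differ. By stationarity, $\mathbb E\,\mathcal R^g_{T'}(X,\tilde Y)\le\mathcal L(g)+Ck/A$.

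Now replace $\tilde Y$ inside $\Lambda_T$ by a minimizer of $F^g_T$. This lowers $T'^dF^g_{T'}$ by at least $T^d\mathcal R^g_T(X,\tilde Y)-CkT^{d-1}$. Hence $\mathcal R_T^g(X,\tilde Y)\le2^d\mathcal R_{T'}^g(X,\tilde Y)+Ck/T$. ∎

**Lemma 2.** *With probability at least $1-2/N$, we have $f\in\mathcal V$ and $\mathcal L(g)\le4\varepsilon+CM\log N/N$ for all $g\in\mathcal V$.*

*Proof.* A variable $\zeta\in[0,1]$ satisfies $\mathbb Ee^{\zeta}\le e^{2\mathbb E\zeta}$ and $\mathbb Ee^{-\zeta}\le e^{-\mathbb E\zeta/2}$. Apply this to $\zeta=\mathcal R^g_A/2$ for a fixed $g$ with $\|g\|\le1$. By Markov's inequality, each of the events

$$
\hat{\mathcal L}(g)>2\mathcal L(g)+2s,\qquad\mathcal L(g)>2\hat{\mathcal L}(g)+4s
$$

has probability at most $e^{-Ns}$. Use the first with $g=f$ and $s=\log N/N$. Use the second with $s=(M\log(3N)+\log N)/N$ on a $1/N$-net of the unit ball of $\mathcal F$, which needs at most $(3N)^M$ points. Both losses are $2$-Lipschitz in $g$, so the bound extends from the net to the ball. ∎

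We use the Minkowski–Radon inequality [21]. It states that if a convex body $\mathcal V\subset\mathbb R^M$ has centroid $\hat f$, then $\hat f+(\hat f-f)/M\in\mathcal V$ for every $f\in\mathcal V$.

On the event of Lemma 2, we can therefore write

$$
f=(M+1)\hat f-Mf'\quad\text{with }f'\in\mathcal V .
$$

The map $g\mapsto F^g_T$ is linear. Omitting the input from the notation,

$$
\begin{aligned}
\mathcal R^f_T(Z)&=\mathcal R^f_T(\tilde Y)+(M+1)\big[F^{\hat f}_T(Z)-F^{\hat f}_T(\tilde Y)\big]+M\big[F^{f'}_T(\tilde Y)-F^{f'}_T(Z)\big]\\
&\le\mathcal R^f_T(\tilde Y)+(M+1)\,\mathcal R^{\hat f}_T(Z)+M\,\mathcal R^{f'}_T(\tilde Y).
\end{aligned}
$$

The cost $f'$ is determined by the training set, which is independent of $(X,\tilde Y)$. Lemmas 1 and 2 thus bound the expectations of the first and last terms. The complement of the event contributes at most $4/N$. This proves (i).

### B. Execution on a Large Domain

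Part (ii) follows from (i) and the next lemma. Its proof combines the decay of relative entropy [13], [14] with the cutwidth argument of [15]. A related guarantee for updates of whole blocks appears in [12].

**Lemma 3.** *If $\|g\|\le1$, $T\ge A$ and $L\ge\exp(C_1A^d)$, then every input $x$ satisfies $\mathbb E\,\mathcal R_T^g(x,\Psi(x;g))\le C(k+\log q)/A$.*

*Proof.* Let $\mathcal E(y)=AT^dF^g_T(x,y)$. This is a sum of one term per patch, each at most $A$ in absolute value. Let $\mu\propto e^{-\mathcal E}$ on $\mathcal D^{\Lambda_T}$. Then (2) is the conditional law $\mu_v$ of $y(v)$ given the other pixels. It depends only on pixels within distance $2k$.

Let $\nu_l$ be the law after $l$ layers, and let $D_l=\mathrm{KL}(\nu_l\Vert\mu)$. Then $D_0\le T^d(2A+\log q)$.

Partition $\Lambda_T$ into boxes $Q$ with side lengths in $[A,2A]$. Let $Q^+$ be the set of pixels of $\Lambda_T$ within distance $2k$ of $Q$. Fix $l$, let $y\sim\nu_l$, and write $\mathsf H$ for entropy. For $v\in Q$, define the conditional relative entropy

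$$
\epsilon_v=-\mathbb E\log\mu_v(y(v)\mid y)-\mathsf H\big(y(v)\mid y_{Q^+\setminus v}\big)\ge0 .
$$

*Step 1: entropy decay.* Condition on the active set $I$. No patch contains two active pixels, so the layer resamples $y_I$ from $\mu(\cdot\mid y_{I^c})=\prod_{v\in I}\mu_v$. By the chain rule and subadditivity of entropy, the relative entropy drops by

$$
-\sum_{v\in I}\mathbb E\log\mu_v-\mathsf H(y_I\mid y_{I^c})\ \ge\ \sum_{v\in I}\Big[-\mathbb E\log\mu_v-\mathsf H\big(y(v)\mid y_{I^c}\big)\Big].
$$

Each bracket is nonnegative. It is at least $\epsilon_v$ when $I\cap Q^+=\{v\}$, which has probability at least $2^{-|Q^+|}$. Averaging over $I$ and using convexity of relative entropy gives

$$
D_l-D_{l+1}\ge e^{-C'A^d}\sum_{v\in\Lambda_T}\epsilon_v.\tag{11}
$$

*Step 2: equilibrium in a box.* Fix the values on $Q^+\setminus Q$. Let $\pi$ and $\rho$ be the conditional laws of $y_Q$ under $\mu$ and $\nu_l$. We claim that every function $h$ on $\mathcal D^Q$ satisfies

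$$
\operatorname{Var}_\pi h\le e^{C'A^d}\sum_{v\in Q}\mathbb E_\pi\operatorname{Var}_{\mu_v}h.\tag{12}
$$

Order $Q$ lexicographically. Given $y,y'\in\mathcal D^Q$, obtain $(z_i,z_i')$ by exchanging their first $i$ pixels. By Cauchy–Schwarz,

$$
\operatorname{Var}_\pi h\le\frac{|Q|}2\sum_{i=1}^{|Q|}\sum_{y,y'}\pi(y)\pi(y')\big(h(z_{i-1})-h(z_i)\big)^2 .
$$

At most $C'A^{d-1}$ patches meet both an initial segment of $Q$ and the rest of $Q$. Hence $\pi(y)\pi(y')\le e^{C'A^d}\pi(z_{i-1})\pi(z'_{i-1})$. The exchange is a bijection, and $z_i$ differs from $z_{i-1}$ only at the $i$-th pixel $v$. The $i$-th inner sum is therefore at most

$$
e^{C'A^d}\sum_z\pi(z)\sum_{a\in\mathcal D}\big(h(z)-h(z^{v\to a})\big)^2.
$$

Since $\mu_v(a\mid z)\ge e^{-2nA}/q$, the claim follows.

Any two laws, with $\pi>0$, satisfy the standard inequalities

$$
\mathrm{TV}(\rho,\pi)^2\le1-\Big(\sum\sqrt{\rho\pi}\Big)^2=\operatorname{Var}_\pi\sqrt{\rho/\pi}\le\mathrm{KL}(\rho\Vert\pi).
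$$

Put $h=\sqrt{\rho/\pi}$ in (12). Use the first inequality on the left, and the last one for the single-pixel conditional laws on the right. Averaging over the values on $Q^+\setminus Q$ under $\nu_l$ gives

$$
\mathbb E\,\mathrm{TV}(\rho,\pi)^2\le e^{C'A^d}\sum_{v\in Q}\epsilon_v.\tag{13}
$$

*Step 3: cost.* Let $\mathcal E_Q$ be the sum of the terms whose patches meet $Q$. By the Gibbs variational principle, its mean under $\pi$ exceeds its minimum over $y_Q$ by at most $|Q|\log q$. Its oscillation is at most $C'A^{d+1}$. Using (13) and $s\le1+s^2$ with $s=C'A^{d+1}\mathrm{TV}(\rho,\pi)$,

$$
\mathbb E\Big[\mathcal E_Q(y)-\min_{y_Q}\mathcal E_Q\Big]\le|Q|\log q+1+e^{C'A^d}\sum_{v\in Q}\epsilon_v .
$$

Let $y^*$ minimize $\mathcal E$. Bound each minimum from above by setting $y_Q=y_Q^*$, and sum over $Q$. The left side becomes $\mathbb E\,\mathcal E(y)-\mathcal E(y^*)$, except for the patches that meet several boxes. There are at most $CkT^d/A$ of these. Each meets at most $2^d$ boxes and so contributes an error of at most $CA$. With (11), we obtain

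$$
AT^d\,\mathbb E_{\nu_l}\mathcal R^g_T\le C(k+\log q)T^d+e^{C'A^d}(D_l-D_{l+1}).
$$

Average over $0\le l<L$. The last term telescopes to at most $e^{C'A^d}D_0/L$, which is at most $T^d$ when $C_1$ is large enough. ∎

## Appendix B. Proof of Theorem 2

Here $C$ depends only on $d$ and $k$.

*Step 1: the updates.* For the run on sample $t$, let $V^t=\sum_l\sum_v\chi_v|z_l(v)-z_{l-1}(v)|^2$. At each pixel $v$, the optimality condition of the projection in (7) gives

$$
2a_l\Big\langle\sum_jH^t_j\phi_l(v-j),\,z_l-Y_t\Big\rangle\le|z_{l-1}-Y_t|^2-|z_l-Y_t|^2-|z_l-z_{l-1}|^2 .
$$

Summing over $l$, and over $v$ with weights $\chi_v$, yields $2\langle H^t,G^t\rangle\le1-V^t$. Also $|G^t|^2\le n$, since $\sum_la_l=1$. Thus $n|H^{t+1}|^2\le n|H^t|^2+2-V^t$. Because $nH^{N+1}=\sum_tG^t$, it follows that

$$
\frac1N\sum_tV^t\le2,\qquad\Big|\frac1N\sum_tG^t\Big|\le\sqrt{\frac{2n}N}.\tag{14}
$$

*Step 2: stationary signals.* Fix $t$ and condition on $H^t$. Run (7) on the infinite signal $X$, and let $Y$ be the solver's answer on $\sqcap_AX$. Since $A=B+4kL$, the resulting $G$ and $V$ have the conditional law of $G^t$ and $V^t$.

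Write $f_u(\cdot)=f(X_{[u]},\cdot)$, and likewise $\tilde f_u$. When the argument is a signal, we use its patch at $u$.

Tile $\mathbb Z^d$ by translates of $\Lambda_T$ with an independent uniform offset. Let $Z$ be a measurably chosen optimal solution on each tile, using the same rule on all tiles. Then $X$, $Z$, $w_l$, $z_l$ and $y_l$ are jointly stationary, although $Y$ need not be. Counting the pixels affected by padding gives

$$
\mathbb E\,\mathcal R_T^f\big(X,\Phi(X;H^t)\big)\le\mathbb Ef_0(y_L)-\mathbb Ef_0(Z)+CA\|f\|/T.\tag{15}
$$

*Step 3: acceleration.* Let $\ell_{l,u}\le\tilde f_u$ be the tangent plane of $\tilde f_u$ at $w_l$. Let $s_l=a_1+\dots+a_l$, so that $\tau_l=a_l/s_l$, $s_L=1$ and $s_l\tau_l^2\le4/L^2$. Since $y_l-w_l=\tau_l(z_l-z_{l-1})$, smoothness and convexity give

$$
s_l\tilde f_0(y_l)\le s_{l-1}\tilde f_0(y_{l-1})+a_l\ell_{l,0}(z_l)+\frac{2\beta}{L^2}\big|(z_l-z_{l-1})_{[0]}\big|^2 .
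$$

Summing over $l$ and using stationarity,

$$
\mathbb Ef_0(y_L)\le\delta+\sum_la_l\,\mathbb E\,\ell_{l,0}(z_l)+\frac{2n\beta}{L^2}\,\mathbb EV.\tag{16}
$$

Define

$$
\ell_u=\sum_la_l\ell_{l,u}\le f_u,\qquad p_l(v)=\sum_j\partial_j\tilde f_{v-j}(w_l),\qquad\omega_u=\frac1n\sum_j\chi_{u+j}.
$$

Both $\chi$ and $\omega$ sum to one, so stationarity gives

$$
\sum_la_l\,\mathbb E\,\ell_{l,0}(z_l)=\mathbb E\sum_u\omega_u\ell_u(Z)+\mathbb E\sum_la_l\sum_v\chi_v\langle p_l(v),z_l(v)-Z(v)\rangle .
$$

Split $z_l-Z=(z_l-Y)+\Delta$, where $\Delta=Y-Z$. By Assumption 5, the part with $z_l-Y$ is at most $\mathbb E\langle U,G\rangle+n\alpha$.

For $\omega_u>0$, define the patch $h_u(j)=(\chi_{u+j}/\omega_u-1)\Delta(u+j)$, so that $(\chi\Delta)_{[u]}=\omega_u(\Delta_{[u]}+h_u)$. The part with $\Delta$ equals $\mathbb E\sum_u\omega_u\langle\nabla\ell_u,\Delta_{[u]}+h_u\rangle$. As $\ell_u$ is affine and below $f_u$,

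$$
\sum_la_l\,\mathbb E\,\ell_{l,0}(z_l)\le\mathbb E\langle U,G\rangle+n\alpha+\mathbb E\sum_u\omega_uf_u(Y_{[u]}+h_u).\tag{17}
$$

*Step 4: optimality of the label.* Let $\sigma=1/(2\max_v\chi_v)$ and $\theta_u=\sigma\omega_u\le1/2$. The decision $Y'=Y-\sigma\chi\Delta$ is feasible. It differs from $Y$ only on patches with $\omega_u>0$, and these lie inside $\Lambda_A$. On such a patch,

$$
Y'_{[u]}=(1-2\theta_u)Y_{[u]}+\theta_u(Y_{[u]}-h_u)+\theta_uZ_{[u]} .
$$

Assumption 4 implies $f_u(Y_{[u]}+h_u)+f_u(Y_{[u]}-h_u)-2f_u(Y)\le\beta|h_u|^2+2\delta$. Together with convexity, this gives

$$
f_u(Y')-f_u(Y)\le\theta_u\big[f_u(Z)-f_u(Y_{[u]}+h_u)+\beta|h_u|^2+2\delta\big].
$$

The left sides sum to at least $-A^d\mathcal R^f_A(X,Y)$. Dividing by $\sigma$ and using $\max_v\chi_v\le(2/B)^d$,

$$
\mathbb E\sum_u\omega_uf_u(Y_{[u]}+h_u)\le\mathbb Ef_0(Z)+\beta\,\mathbb E\sum_u\omega_u|h_u|^2+2\delta+2(2A/B)^d\varepsilon.\tag{18}
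$$

Let $b=\sqrt\chi$. For distinct $i,j\in\mathcal K$ we have $(b_{u+i}+b_{u+j})^2\le2n\omega_u$. Since $|\Delta(v)|\le1$,

$$
\sum_u\omega_u|h_u|^2\le\sum_{u:\,\omega_u>0}\frac1{2n\omega_u}\sum_{i,j}(\chi_{u+i}-\chi_{u+j})^2\le\sum_{i,j}\sum_u(b_{u+i}-b_{u+j})^2\le\frac C{B^2}.
$$

The last step holds because a unit shift changes $b$ by $2\sin\frac\pi{2(B+1)}$ in Euclidean norm. Combine (15)–(18), average over $t$, and apply (14). ∎

## Appendix C. Proofs of the Negative Results

**Proposition 1.** Let $\xi$ be uniform on $\{0,1\}$. The input depends only on the first coordinate $i$ and has two channels, generated independently given $\xi$.

- The first channel $s_i$ vanishes on a uniformly chosen parity class. On the other class it consists of uniform signs, subject to $s_{i+2R}=(-1)^\xi s_i$.
- The second channel displays $\xi$ on a uniformly chosen residue class modulo $A$ and is blank elsewhere.

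This input is stationary. We use a separate symbol for its padding. The cost is $|y(e_1)-y(0)|$, omitted when $x(e_1)$ is padding, plus $|y(0)-\xi|$ where $\xi$ is displayed. For $T\ge A$ every row contains a display, so $y\equiv\xi$ is the only solution of zero cost.

The MSE is minimized by the conditional mean of $\xi$ given columns $i-R,\dots,i+R$. Suppose these contain no display. If $s_{i\pm R}\neq0$, the mean is $\xi$. Otherwise only $R$ consecutive signs are visible. They are independent of $\xi$, so the mean is $1/2$. Thus adjacent outputs differ by $1/2$ whenever neither sees a display. This has probability $1-(2R+2)/A\ge1/2$. ∎

**Theorem 3.** In (a) and (b) the input is constant and the two costs give the same labels. The learner's output then has the same law for both, so it suffices to bound the sum of the two regrets.

(a) Let $f^\pm=\frac12\big(|y(e_1)-y(0)|\pm y(0)/(2A)\big)$, with $\mathcal D=\{0,1\}$ or $[0,1]$. On $\Lambda_A$, a row with maximum $s>0$ pays at least $s/2$ to descend to the padding and gains at most $s/4$. Both labels are therefore zero.

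On $\Lambda_T$, the two costs of any decision have a nonnegative sum. The optimum of $f^+$ is $0$. The all-ones signal shows that the optimum of $f^-$ is at most $\frac1{2T}-\frac1{4A}$. The regrets thus sum to at least $1/(8A)$.

(b) Let $\mathcal D=[0,1]$, $\kappa=1/(4A^2)$ and $f^\pm=(y(e_1)-y(0))^2+\kappa h_\pm(y(0))$, where

$$
h_+(s)=-s,\qquad h_-(s)=-s+4\max(s-\tfrac14,0)^2 .
$$

For $f^+$ on $\Lambda_A$, a row with maximum $s$ costs at least $s^2/A-\kappa As$. Comparison with the zero row shows that an optimal row has $s\le1/4$. Since $f^-\ge f^+$, with equality on such rows, the two costs have the same minimizers.

On $[0,1]$, the minima of $h_+$, $h_-$ and $h_++h_-$ are $-1$, $-5/16$ and $-3/4$. Comparing with constant signals on $\Lambda_T$, the regrets sum to at least $9\kappa/16-2/T\ge\kappa/2$.

(c) Let $X\equiv1$ with probability $1/(2N)$, and $X\equiv0$ otherwise. Let $f^\pm=\pm x(0)y(0)$, and let the solver return zero on the zero input. With probability at least $1/2$, all training inputs are zero and the data are the same for both costs. On the test input $X\equiv1$, the two regrets of any decision sum to $1$. The expected regrets therefore sum to at least $1/(4N)$. ∎

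## Appendix D. Proof of Corollary 1

Here $C$ depends only on $\lambda$, $\gamma$ and $a$. Padding pixels hold no agents. Fix integers $r,s\ge1$, and let $P_r(\cdot)=P(\min(\cdot,r))$.

*Long links.* A Euclidean MST of $S$ is minimal for both $P$ and $P_r$. Let $\{u,v\}$ be one of its edges. The axis-parallel rectangle with corners $u$ and $v$ contains no other point of $S$, since such a point would be strictly closer to both ends. This rectangle has at least $|u-v|-1$ other pixels, and all must be free of task agents. That event does not depend on $y$, so

$$
\mathbb E\sup_y\big|\mathrm{MST}_P(S)-\mathrm{MST}_{P_r}(S)\big|\le T^2\sum_{e\in\mathbb Z^2,\ |e|>r}\gamma|e|^a(1-\lambda)^{|e|-1}\le CT^2e^{-r/C}.
$$

*Short links.* Let $0=r_0<\dots<r_I=r$ be the distances up to $r$ that occur in $\mathbb Z^2$, so $I\le r^2$. Join the points of $S$ at distance at most $r_i$, and let $\kappa_i$ be the number of components. The tree has $\max(\kappa_i-1,0)$ edges longer than $r_i$. Hence

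$$
\mathrm{MST}_{P_r}(S)=\sum_{i<I}\big(P(r_{i+1})-P(r_i)\big)\max(\kappa_i-1,0).
$$

Define the feature $\phi_i$ at $v$ to be $1/|\mathcal C|$ if $v$ lies in such a component $\mathcal C$ with $|\mathcal C|\le s$, and $0$ otherwise. It has range $k=sr$. Its sum over $\Lambda_T$ counts the components with at most $s$ points, and is therefore within $T^2/s$ of $\kappa_i$.

Let $\mathcal F$ be the span of $y(0)$ and the $\phi_i$, so $M\le r^2+1$. With $\Gamma=2\gamma r^a$, set

$$
f=\frac1\Gamma\Big(c\,y(0)+\sum_{i<I}\big(P(r_{i+1})-P(r_i)\big)\phi_i\Big).
$$

Then $f\in\mathcal F$ and $\|f\|\le1$. For every $T\ge A$,

$$
\mathbb E\sup_y\big|\mathrm{MID}_T(X,y)-\Gamma F^f_T(X,y)\big|\le\vartheta:=Ce^{-r/C}+\Gamma\big(s^{-1}+A^{-2}\big).
$$

*Parameters.* An exact solver for (10) thus satisfies Assumption 2 for $f$, with $\varepsilon=2\vartheta/\Gamma$. By Theorem 1, the expected excess in (10) is at most

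$$
2\vartheta+CM\Big(\frac{\Gamma sr}A+\frac{\Gamma M\log N}N+\vartheta\Big).
$$

Take $r$ to be a large enough multiple of $\log(1/\eta)$. Then $M=O(\log^2(1/\eta))$, and $\Gamma$ is polylogarithmic in $1/\eta$. Suitable choices of $s=\tilde O(\eta^{-1})$, $A=\tilde O(\eta^{-2})$ and $N=\tilde O(\eta^{-1})$ make the bound at most $\eta$. ∎
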